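# Simultaneously Least Favorable Experiments for Contaminated Classification: A Direct Construction

Claude

*Autonomous unpublished manuscript*

**Summary.** Buja proved that an ε-contaminated classification problem with finitely many classes has, under a non-breakdown condition, an experiment which is least favorable for a whole contamination neighborhood of priors. We prove his theorem in full by writing the experiment down. The verification consists of one pointwise inequality and the elementary formula for the Bayes risk. The same argument shows that the condition is necessary for the risk formula in the theorem, and it identifies all the least favorable experiments in question.

**Contents**

1. Introduction
2. Bayes Risks for Classification
3. The Least Favorable Experiment
4. Arbitrary Sets of Priors

## 1. Introduction

For testing between two contaminated hypotheses, Huber [7] found a pair of distributions which is least favorable for all priors at once. Huber and Strassen [8] extended this to 2-alternating capacities. With three or more hypotheses the worst case generally depends on the decision problem, see [4, Sect. VI]. Buja [2, Theorem 6.6] showed that a part of the binary theory survives. In words, his result is this:

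Contaminate a finite experiment by an amount $\varepsilon$ and a prior by an amount $\eta$. Suppose that, for each class $\theta$, the ordinary Bayes rule does not break down in favor of $\theta$ when all the prior contamination is put on $\theta$. Then one contaminated experiment is least favorable for all the contaminated priors.

The proof in [2], which is the only one known to us, has four stages:

a) Randomization is eliminated for continuous standard loss functions, by topological degree and measurable selection.

b) The contaminated problem is turned into a convex minimization over censoring thresholds, which is analyzed by Lagrange duality.

c) The classification losses are mixed over the priors, and a largest Lagrange multiplier is found for the mixture.

d) The existence of the experiment is deduced from the additivity criterion of [1]. (Hable [6] later extended this criterion to coherent upper previsions.)

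Our proof needs none of these stages. The best probability of correct classification is the integral of the upper envelope of the weighted densities. Contamination is therefore as harmful as it can be if all of it fits underneath the envelope of the uncontaminated part. The classes do not compete for this room, since the envelope is a maximum. The room for class $\theta$ is smallest under the prior which favors $\theta$ most, and Buja's condition says exactly that it suffices even then.

Several ingredients have earlier sources. Raising a density towards a multiple of its competitor is Huber's device [7] for two classes. Fauß and Zoubir [3, Sect. V] write Huber's densities as maxima and verify least favorability by attaining an upper bound for the Bayes risk, as we do. For a fixed prior, García Trillos, Jacobs and Kim [5, Sect. 2] describe worst-case multiclass classification as the search for an envelope of least mass. Closest of all is [2] itself. Our comparison of priors occurs in the proof of its Lemma 6.1, and the function $g_\theta-p_\theta$ below is the Lagrange multiplier of its Lemma 6.3. What we add is that this function, normalized, is itself a least favorable contaminating density for all the priors, and that this can be checked directly.

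Section 2 fixes the notation and Sect. 3 proves the theorem. Section 4 contains complements on which the proof does not depend. No result of the cited papers is used. The other results of [2], on general loss functions and on capacities, are not reproved here.

## 2. Bayes Risks for Classification

Let $\Theta=\{1,\dots,n\}$, let $K$ be the simplex of priors on $\Theta$, and let $Y$ be any measurable space. An *experiment* is a family $Q=(Q_\theta)$ of probability measures on $Y$. We write $Q_\theta(f)$ for $\int f\,dQ_\theta$.

Fix an experiment $P$, with densities $p_\theta$ relative to a σ-finite measure $\mu$ such as $\sum_\theta P_\theta$, and fix $\varepsilon\in[0,1]$. An experiment $Q$ is called *contaminated* if

$$Q_\theta=(1-\varepsilon)P_\theta+\varepsilon H_\theta\qquad\forall\,\theta$$

with probability measures $H_\theta$, or equivalently if $Q_\theta\ge(1-\varepsilon)P_\theta$ for all $\theta$. The associated upper expectations are

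$$v_\theta(f)=(1-\varepsilon)P_\theta(f)+\varepsilon\sup f .$$

A *procedure* is a measurable map $\sigma\colon Y\to K$, where $\sigma_\theta(y)$ is the probability of choosing $\theta$ on observing $y$. For a prior $\alpha$, the minimal Bayes risk and the minimal upper Bayes risk are

$$r_\alpha(Q)=\inf_\sigma\sum_\theta\alpha_\theta\,Q_\theta(1-\sigma_\theta),\qquad r_\alpha(v)=\inf_\sigma\sum_\theta\alpha_\theta\,v_\theta(1-\sigma_\theta).$$

In the notation of [2] these are $n\cdot S^{(Q)}(k^\alpha)$ and $n\cdot s^{(v)}(k^\alpha)$. The following two facts are standard.

**Lemma 2.1.** a) *If the experiment $Q$ has $\mu$-densities $q_\theta$, then*

$$r_\alpha(Q)=1-\int\max_\theta\alpha_\theta q_\theta\,d\mu .$$

b) *Every contaminated experiment $Q$ satisfies*

$$r_\alpha(Q)\le r_\alpha(v)\le(1-\varepsilon)\,r_\alpha(P)+\varepsilon .$$

*Proof.* a) The risk of $\sigma$ is $1-\int\sum_\theta\sigma_\theta\alpha_\theta q_\theta\,d\mu$. The integrand is at most $\max_\theta\alpha_\theta q_\theta$, with equality if $\sigma$ chooses the first maximizing index.

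b) For $0\le f\le1$ we have $Q_\theta(f)\le v_\theta(f)\le(1-\varepsilon)P_\theta(f)+\varepsilon$. Put $f=1-\sigma_\theta$, sum with weights $\alpha_\theta$, and take infima over $\sigma$. □

A contaminated experiment $Q$ is *least favorable* for $\alpha$ if $r_\alpha(Q)=r_\alpha(v)$. By b), it then maximizes $r_\alpha$ over all contaminated experiments.

*Remark.* In [2] decisions are coded as points of $K$, and a measurable partition of $K$ translates them into classes. A coded procedure induces a procedure in our sense with the same losses, and the normalized density vector codes a rule attaining a). Hence Lemma 2.1, and with it all that follows, holds in that formulation too.

## 3. The Least Favorable Experiment

Fix a prior $\alpha^*$ with positive components and a number $\eta\in[0,1]$. With $e^{(\theta)}$ denoting the point mass at $\theta$, the contaminated priors and their extreme points are

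$$K_\eta=(1-\eta)\alpha^*+\eta K,\qquad \alpha^{(\theta)}=(1-\eta)\alpha^*+\eta\,e^{(\theta)} .$$

The following is Theorem 6.6 of [2], with all risks multiplied by $n$.

**Theorem 3.1.** *Assume that*

$$(1-\varepsilon)\,r_{\alpha^{(\theta)}}(P)+\varepsilon\le1-\alpha^{(\theta)}_\theta\qquad\forall\,\theta.\tag{$*$}$$

*Then there is a contaminated experiment $Q$ which is least favorable for all priors in $K_\eta$, and*

$$r_\alpha(Q)=r_\alpha(v)=(1-\varepsilon)\,r_\alpha(P)+\varepsilon\qquad\forall\,\alpha\in K_\eta .$$

*Proof.* Consider the integrable functions

$$g_\theta=\frac{1}{\alpha^{(\theta)}_\theta}\,\max_t\alpha^{(\theta)}_t p_t\ \ge\ p_\theta .$$

By Lemma 2.1 a), condition $(*)$ says that $(1-\varepsilon)g_\theta$ has integral at least 1. Since $(1-\varepsilon)p_\theta$ has integral at most 1, some convex combination $q_\theta$ of these two functions is a probability density. It satisfies

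$$(1-\varepsilon)\,p_\theta\le q_\theta\le(1-\varepsilon)\,g_\theta ,\tag{$**$}$$

so the $q_\theta$ define a contaminated experiment $Q$.

Now let $\alpha\in K_\eta$. Then $\alpha_\theta\le\alpha^{(\theta)}_\theta$, and $\alpha^{(\theta)}_t\le\alpha_t$ for $t\ne\theta$. Hence

$$\alpha_\theta\,g_\theta=\max_t\frac{\alpha_\theta}{\alpha^{(\theta)}_\theta}\,\alpha^{(\theta)}_t p_t\le\max_t\alpha_tp_t ,$$

the terms with $t=\theta$ being equal. Multiplying $(**)$ by $\alpha_\theta$ and maximizing over $\theta$, we obtain

$$\max_\theta\alpha_\theta q_\theta=(1-\varepsilon)\max_\theta\alpha_\theta p_\theta .$$

Integration and Lemma 2.1 a) give $r_\alpha(Q)=(1-\varepsilon)r_\alpha(P)+\varepsilon$. Thus both inequalities in Lemma 2.1 b) are equalities. □

*Remarks.* a) For $\varepsilon>0$, condition $(*)$ gives $\int g_\theta\,d\mu>1$, and the contamination constructed in the proof is

$$\frac{dH_\theta}{d\mu}=\frac{g_\theta-p_\theta}{\int g_\theta\,d\mu-1}.$$

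It does not depend on $\varepsilon$. The same $H_\theta$ therefore serve for every amount of contamination which satisfies $(*)$.

b) Positivity of $\alpha^*$ was needed only for dividing by $\alpha^{(\theta)}_\theta$. It can be dropped if $\eta>0$.

c) For $\alpha\in K_\eta$, the Bayes rule of the uncontaminated experiment has upper risk at most $(1-\varepsilon)r_\alpha(P)+\varepsilon$, and no procedure has smaller risk than this under $Q$. So this rule and $Q$ form a saddle point.

## 4. Arbitrary Sets of Priors

The argument can be reversed, and it applies to other sets of priors. Let $A$ be any nonempty set of priors with positive components, and put

$$g^A_\theta=\inf_{\alpha\in A}\ \frac1{\alpha_\theta}\max_t\alpha_tp_t\ \ge\ p_\theta .$$

By continuity in $\alpha$, the infimum may be restricted to a countable dense subset $A'$ of $A$. Thus $g^A_\theta$ is measurable, and it is clearly integrable. It is positively homogeneous in $(p_t)$, so the measure $g^A_\theta\,d\mu$ does not depend on the choice of $\mu$. When examining a given experiment $Q$, we may therefore assume that $\mu$ dominates it as well.

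**Proposition 4.1.** *A contaminated experiment $Q$ with densities $q_\theta$ satisfies*

$$r_\alpha(Q)=(1-\varepsilon)\,r_\alpha(P)+\varepsilon\qquad\forall\,\alpha\in A$$

*iff $q_\theta\le(1-\varepsilon)g^A_\theta$ a.e. for all $\theta$. Such an experiment exists iff*

$$(1-\varepsilon)\int g^A_\theta\,d\mu\ge1\qquad\forall\,\theta .$$

*Proof.* Since $Q$ is contaminated, $\max_t\alpha_tq_t\ge(1-\varepsilon)\max_t\alpha_tp_t$ a.e. By Lemma 2.1 a), the risk identity for $\alpha$ says that the two sides have the same integral. It is therefore equivalent to

$$\alpha_\theta q_\theta\le(1-\varepsilon)\max_t\alpha_tp_t\quad\text{a.e.}\qquad\forall\,\theta .$$

These inequalities for $\alpha\in A'$ imply $q_\theta\le(1-\varepsilon)g^A_\theta$ a.e., which in turn implies them for all $\alpha\in A$. This proves the first assertion.

In the second assertion, necessity follows by integration. For sufficiency, take for $q_\theta$ a convex combination of $(1-\varepsilon)p_\theta$ and $(1-\varepsilon)g^A_\theta$ with integral 1. □

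For $A=K_\eta$ with $\eta<1$, the proof of Theorem 3.1 shows that $g^A_\theta=g_\theta$. Hence $(*)$ is necessary as well as sufficient for the full conclusion of that theorem. When it holds, the simultaneously least favorable experiments are exactly those whose densities satisfy $(**)$ a.e.

We close with two examples on the mere existence of such an experiment, without the risk formula.

*1) Condition $(*)$ is not necessary for existence.* Let all $P_\theta$ coincide. Then $r_\alpha(P)=1-\max_\theta\alpha_\theta$, which is also the upper risk of always choosing a most probable class. So $P$ itself is least favorable for every prior. But for $\varepsilon>0$, condition $(*)$ fails at any $\theta$ which maximizes $\alpha^*_\theta$.

*2) Condition $(*)$ cannot simply be omitted.* Let $Y=\Theta=\{1,2,3\}$, let $P_\theta$ be the point mass at $\theta$, let $\mu$ be counting measure, and put

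$$\varepsilon=\tfrac12,\qquad\alpha=\tfrac17(3,3,1),\qquad\beta=\tfrac17(3,1,3).$$

For $A=\{\alpha\}$ we have $\int g^A_\theta\,d\mu=1/\alpha_\theta>2$ for all $\theta$, and likewise for $A=\{\beta\}$. By Proposition 4.1 and Lemma 2.1 b), least favorability for either prior is thus equivalent to the risk identity for that prior. For $A=\{\alpha,\beta\}$, however, $g^A_1$ takes the values $1,\frac13,\frac13$, whose sum is less than 2. So no experiment is least favorable for both priors, although both lie in $K_\eta$ for uniform $\alpha^*$ and $\eta=\frac47$.
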